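# LOWER BOUNDS FOR IDENTIFYING THE $\mathcal V$-SPACE OF A MAX-FUNCTION, AND OPTIMALITY OF THE BUNDLE TECHNIQUE FOR LARGE PROX-PARAMETERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Daniilidis, Sagastizábal and Solodov showed that the bundle procedure for a proximal point recovers, in the limit, the $\mathcal V$-space at that point. We determine how quickly any black-box method can do this. We consider maxima of $N=1+\dim\mathcal V\ge2$ convex $C^2$ functions, with $u=\dim\mathcal U\ge1$, under quantitative forms of strong transversality and nondegeneracy. Let $\lambda$ be the bound on their Hessians divided by the prox-parameter. For fixed $k$ and $\lambda\to0$, the smallest worst-case error after $k$ calls, over all randomized methods, is of order $\lambda^{\lfloor k/N\rfloor}$. The bundle procedure that keeps all its cuts attains this order. For $k<Nu$ the lower bound holds already for maxima of quadratics, and this range is asymptotically sharp as $u\to\infty$. If the Hessians obey a fixed Lipschitz bound, superlinear convergence is possible. Its best order per call lies between $(u+1)^{1/(2Nu)}$ and $(u+1)^{1/(Nu)}$, and equals $1+(1+o(1))\ln u/(Nu)$ as $u\to\infty$.

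**Key words.** nonsmooth optimization, $\mathcal{VU}$-decomposition, bundle method, proximal point, oracle complexity, order of convergence.

**AMS subject classifications.** 90C25, 90C60, 65K05, 49J52.

## 1 Introduction

Let $f=\max\{f_0,\dots,f_m\}$, where the *structure functions* $f_l:\mathbb R^n\to\mathbb R$ are smooth and convex, and let $p$ solve

$$\min_{y\in\mathbb R^n}\ f(y)+\frac\mu2\|y-x\|^2. \tag{1.1}$$

The subspace $\mathcal V$ parallel to $\partial f(p)$ describes the nonsmoothness of $f$ at $p$, and $\mathcal{VU}$-algorithms take Newton steps in $\mathcal U=\mathcal V^\perp$ [7, 10]. Both subspaces must be learned from a black box that returns one active gradient per call.

Daniilidis, Sagastizábal and Solodov [5] proved that, under strong transversality, nondegeneracy and some further assumptions, weighted averages of the gradients in the bundle yield $\mathcal V$ in the limit. They give no rate. As for the cost, they observe that $N=1+\dim\mathcal V$ calls are unavoidable, and they report about eight calls per structure gradient on maxima of quadratics. The bundle procedure was not designed to estimate $\mathcal V$, so one might expect a method built for that purpose to do better.

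We show that, for large $\mu$, it cannot. Let $L$ bound the Hessians of the $f_l$, let $\lambda=L/\mu$, and suppose that $u=\dim\mathcal U\ge1$. On the class of well-conditioned problems defined in Section 2, we prove the following.

- The bundle estimate of $\mathcal V$ after $k$ calls has error at most $(54N\lambda)^{\lfloor k/N\rfloor}$, provided that all cuts are kept and $\lambda\le(64N)^{-2}$ (Theorem 3.2).
- No method, even a randomized one, has a better exponent of $\lambda$ for any $k$. For $k<Nu$ this remains true on maxima of quadratics (Theorem 4.5). Hence, for noninteger $\tau>0$ and small $\lambda$, accuracy $\lambda^\tau$ costs exactly $N\lceil\tau\rceil$ calls in the worst case, and the bundle procedure does not waste one (Corollary 4.6).
- When the Hessians obey a fixed Lipschitz bound, the best order of convergence per call is $1+(1+o(1))\ln u/(Nu)$ as $u\to\infty$ (Theorem 5.2).

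The lower bounds also apply to approximating $p$, and thus to minimizing strongly convex max-functions. They show that the cost of superlinear convergence is governed by the *product* of the dimensions of $\mathcal U$ and $\mathcal V$.

The closest upper bounds are those of Zhang and Sra [15] and Lin and Zhang [9]. They obtain linear convergence of bundle methods from the observation, which we borrow, that two of any $N+1$ queries meet the same structure function. In our setting, the argument of [9, Prop. 4.1] leads to the exponent $\frac12\lfloor k/N\rfloor$, half of the correct one.

The classical lower bounds [11] concern general convex functions. Those for finite sums and maxima in [14, 4] use a dimension that grows with the accuracy. Braverman, Hazan, Simchowitz and Woodworth [1] proved a nearly linear lower bound in the dimension for one ill-conditioned quadratic. We use their idea of exposing a rotationally invariant random matrix one column at a time. In our problem the solution depends nonlinearly on $N$ matrices, and each answer gives information about all of them, since it says which function is largest. Bounds on the order of arbitrary iterations go back to Brent, Winograd and Wolfe [3], for scalar equations. We know of no earlier lower bound on the accuracy with which $\mathcal V$ can be approximated.

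We use Euclidean norms for vectors, operator norms for linear maps, and $\|\cdot\|_F$ for the Frobenius norm on the space $\mathbb S^q$ of symmetric $q\times q$ matrices. Vectors of $\mathbb R^N$ are indexed by $l=0,\dots,m$, and
$$H=\Big\{v\in\mathbb R^N:\sum_l v_l=0\Big\}.$$
The projection of the $l$-th coordinate vector onto $H$ is $v^l$. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $\operatorname{gap}(\mathcal V,\mathcal V')=\|P_{\mathcal V}-P_{\mathcal V'}\|\le1$.

## 2 The class of functions and the black-box model

### 2.1 Quantitative transversality and nondegeneracy

Fix $m\ge1$ and $u\ge1$, and put $n=m+u$ and $N=m+1$. Replacing $f$ by $\mu f(x+\cdot/\mu)$ preserves the gradients and divides the Hessians by $\mu$. We therefore take $x=0$ and $\mu=1$ in (1.1).

For $0<\lambda\le1$, let $\mathcal C(\lambda)$ consist of the functions $f=\max_{0\le l\le m}f_l$, with $f_l\in C^2(\mathbb R^n)$ and $0\preceq f_l''\preceq\lambda I$, such that the gradients $g_l=f_l'(p)$ satisfy

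$$f_l(p)=f(p)\quad\text{and}\quad\|g_l\|\le2\quad\text{for all }l, \tag{2.1}$$

$$\|Gv\|\ge\|v\|\quad\text{for all }v\in H,\quad\text{where }Gv=\sum_lv_lg_l, \tag{2.2}$$

$$p+\sum_ls_lg_l=0,\qquad\sum_ls_l=1,\qquad s_l\ge\frac1{2N}. \tag{2.3}$$

Condition (2.2) quantifies strong transversality, which is affine independence of the active gradients. Condition (2.3) quantifies nondegeneracy for (1.1), which requires zero to lie in the relative interior of the subdifferential of the objective.

The space to be identified is $\mathcal V=G(H)$, of dimension $m$. For subspaces of equal dimension, the gap is the largest distance from a unit vector of one to the other. So (2.2) gives, for any linear $\hat G:H\to\mathbb R^n$,

$$\|\hat G-G\|<1\ \Longrightarrow\ \dim\hat G(H)=m\ \text{ and }\ \operatorname{gap}(\hat G(H),G(H))\le\|\hat G-G\|. \tag{2.4}$$

### 2.2 Methods

At a query $y$, the black box returns the smallest index $l$ with $f_l(y)=f(y)$, together with $f_l(y)$ and $f_l'(y)$. A *method* makes queries $x^0,x^1,\dots$ anywhere in $\mathbb R^n$. After $k$ calls it reports a point $p^k$ and an $m$-dimensional subspace $\mathcal V^k$. Queries and reports are Borel functions of a random seed and of the previous answers, defined for all sequences of answers. The method may know $m$, $u$ and $\lambda$. Our lower bounds concern

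$$\operatorname{err}_k=\min\{\|p^k-p\|,\ \operatorname{gap}(\mathcal V^k,\mathcal V)\},$$

so they apply to both reports. They hold a fortiori if the index $l$ is withheld.

The function $f+\frac12\|\cdot\|^2$ has minimizer $p$, an equivalent black box, and structure functions with Hessians between $I$ and $2I$. Every lower bound below is thus also a lower bound for minimizing such functions.

The *bundle procedure* of [5] starts at $x^0=0$. If the answer at $x^i$ has index $l_i$ and gradient $\gamma_i$, it stores the cut $\check f_i(y)=f(x^i)+\langle\gamma_i,y-x^i\rangle$. It then sets

$$p^k=x^k=\arg\min_y\ \psi_{k-1}(y)+\tfrac12\|y\|^2,\qquad\psi_{k-1}=\max_{i<k}\check f_i.$$

Let $(t_i)_{i<k}$ be any multipliers of this subproblem. They are nonnegative, sum to one, vanish on inactive cuts, and satisfy $x^k=-\sum_it_i\gamma_i$. Put

$$\hat s_l=\sum_{i:\,l_i=l}t_i,\qquad\hat g_l=\frac1{\hat s_l}\sum_{i:\,l_i=l}t_i\gamma_i,\qquad\hat Gv=\sum_lv_l\hat g_l.$$

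The estimate of [5, Thm. 3.2] is $\mathcal V^k=\hat G(H)$. If it is undefined or has the wrong dimension, we report an arbitrary $m$-dimensional subspace.

## 3 Accuracy of the bundle technique

We measure progress by the nonnegative, nonincreasing sequence

$$\Delta_k=f(p)+\tfrac12\|p\|^2-\psi_{k-1}(x^k)-\tfrac12\|x^k\|^2,\qquad k\ge1.$$

Strong convexity only gives $\|x^k-p\|=O(\sqrt{\Delta_k})$. The next result gains a factor $\sqrt\lambda$ once $\Delta_k$ is small.

**Proposition 3.1. (Error bounds from the model value)** *Let $f\in\mathcal C(\lambda)$ and $k\ge1$. Then $\|x^k-p\|^2\le2\Delta_k$. If $\Delta_k\le1/(128N^2)$, then $\hat G$ is defined, and*

$$\|\hat G-G\|\le\sqrt{8N\lambda\Delta_k}\le\tfrac14,\qquad\|x^k-p\|\le2\sqrt{8N\lambda\Delta_k}+6N\Delta_k. \tag{3.1}$$

*Proof.* Write $\Delta=\Delta_k$, $d=x^k-p$ and $\varepsilon_i=f(p)-\check f_i(p)\ge0$. The quadratic $\sum_it_i\check f_i+\frac12\|\cdot\|^2$ has minimizer $x^k$. Evaluating it at $p$ gives

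$$\Delta=\tfrac12\|d\|^2+\sum_it_i\varepsilon_i, \tag{3.2}$$

and the first claim follows. Each $f_l$ is convex with $\lambda$-Lipschitz gradient and is active at $p$. Hence $\|\gamma_i-g_{l_i}\|^2\le2\lambda\varepsilon_i$ by [12, Thm. 2.1.5], and

$$\sum_it_i\|\gamma_i-g_{l_i}\|^2\le2\lambda\Delta. \tag{3.3}$$

Suppose that $\Delta\le1/(128N^2)$, and let $v=\hat s-s\in H$. Since $Gv=-d-\sum_it_i(\gamma_i-g_{l_i})$, we have $\|v\|\le2\sqrt{2\Delta}\le1/(4N)$. Thus $\hat s_l\ge1/(4N)$ for all $l$. Jensen's inequality and (3.3) now give

$$\sum_l\|\hat g_l-g_l\|^2\le\eta^2,\qquad\text{where }\eta=\sqrt{8N\lambda\Delta}\le\tfrac14.$$

This proves the first part of (3.1), and also $\|v\|\le\frac43\|\hat Gv\|$.

Let $E_l=\hat s_l^{-1}\sum_{i:\,l_i=l}t_i\varepsilon_i$. By (3.2), $\sum_lE_l\le4N\Delta$. All active cuts have the same value at $x^k$, so $\langle\hat g_l,d\rangle-E_l$ does not depend on $l$. Therefore

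$$|\langle\hat Gv,d\rangle|=\Big|\sum_lv_lE_l\Big|\le\tfrac{16}3N\Delta\,\|\hat Gv\|.$$

Finally, $d=-\hat Gv-\sum_ls_l(\hat g_l-g_l)$, and the last sum has norm at most $\eta$. Taking the inner product with $\hat Gv$ yields $\|\hat Gv\|\le\eta+\frac{16}3N\Delta$. Hence $\|d\|\le2\eta+6N\Delta$. ■

**Theorem 3.2. (Rate of identification)** *Let $f\in\mathcal C(\lambda)$, $k\ge1$ and $j=\lfloor k/N\rfloor$. The bundle procedure satisfies*

$$\operatorname{gap}(\mathcal V^k,\mathcal V)\le91N\Big(\frac\lambda{1+\lambda}\Big)^{j/2}. \tag{3.4}$$

*If $\lambda\le(64N)^{-2}$, then*

$$\operatorname{gap}(\mathcal V^k,\mathcal V)\le(54N\lambda)^j,\qquad\|x^k-p\|\le4(54N\lambda)^j. \tag{3.5}$$

*Proof.* We have $\|p\|\le2$, so $\|\gamma_0\|\le4$ and $\Delta_1\le\frac12\|\gamma_0\|^2\le8$. Thus $\|x^i-p\|\le4$ for all $i\ge0$. This settles the case $j=0$, and we assume $j\ge1$.

Among any $N+1$ consecutive calls there are two, $i<i'$, with $l_i=l_{i'}$. Since $p$ solves (1.1),

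$$\Delta_{i'}\le f(x^{i'})-\psi_{i'-1}(x^{i'})\le f_{l_i}(x^{i'})-\check f_i(x^{i'})\le\tfrac\lambda2\|x^{i'}-x^i\|^2. \tag{3.6}$$

Applied to the calls $0,\dots,N$, this gives $\Delta_N\le32\lambda$. If $i\ge1$, strong convexity of the $i$-th subproblem gives $\frac12\|x^{i'}-x^i\|^2\le\Delta_i-\Delta_{i'}$. So $\Delta_{i'}\le\frac\lambda{1+\lambda}\Delta_i$, as in [9]. Consequently,

$$\Delta_k\le64\Big(\frac\lambda{1+\lambda}\Big)^j. \tag{3.7}$$

The gap is at most $\sqrt{128N^2\Delta_k}$. This follows from (3.1) and (2.4) if that number is at most one, and is trivial otherwise. We obtain (3.4).

Now let $\lambda\le(64N)^{-2}$. For $i\ge N$ we have $\Delta_i\le32\lambda\le1/(128N^2)$, so (3.1) gives
$$\|x^i-p\|\le\big(2\sqrt{8N}+6\sqrt{32}\,N\big)\sqrt{\lambda\Delta_i}\le38N\sqrt{\lambda\Delta_i}.$$
Using this in (3.6), for a pair among the calls $i,\dots,i+N$, we get

$$\Delta_{i+N}\le\tfrac\lambda2(76N)^2\lambda\Delta_i\le(54N\lambda)^2\Delta_i\qquad(i\ge N).$$

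Hence $\Delta_k\le32\lambda(54N\lambda)^{2(j-1)}$. Substituting into the bounds $\sqrt{8N\lambda\Delta_k}$ and $38N\sqrt{\lambda\Delta_k}$ proves (3.5). ■

## 4 Lower bounds for arbitrary methods

In $k$ calls, some structure function is returned at most $\lfloor k/N\rfloor$ times. We show that each such return can gain only a factor of about $\lambda$ in accuracy, even for a method that knows the other structure functions.

### 4.1 A family with explicit space decomposition

Fix $1\le q\le u$, and write points of $\mathbb R^n$ as $y=(v,w,w')\in H\times\mathbb R^q\times\mathbb R^{u-q}$. Let $\sigma=1/(20N)$. Call a tuple $h=(h_0,\dots,h_m)$ of $C^2$ functions on $\mathbb R^q$ *admissible* if

$$|h_l(0)|\le\sigma^2,\qquad\|h_l'(0)\|\le\sigma,\qquad\sup_w\|h_l''(w)\|\le\lambda/150.$$

Such a tuple defines $f^h=\max_lf_l$, where

$$f_l(y)=\Big(1+\frac\lambda2\Big)\big(v_l+h_l(w)\big)+\frac\lambda4\|y\|^2. \tag{4.1}$$

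With $\bar h=\frac1N\sum_lh_l$, put

$$s_l(w)=\frac1N+h_l(w)-\bar h(w),\qquad\Gamma_l(w)=h_l'(w)-\bar h'(w),\qquad\Psi(w)=w+\sum_ls_l(w)h_l'(w).$$

**Lemma 4.1. (Structure of the family)** *Let $h$ be admissible. Then $f^h\in\mathcal C(\lambda)$, its structure functions have positive definite Hessians, and it is strongly transversal and nondegenerate at its own minimizer. On the ball $\|w\|\le2\sigma$,*

$$\|h_l'\|\le2\sigma,\qquad|s_l-1/N|\le8\sigma^2,\qquad\|\Psi'-I\|\le1/40. \tag{4.2}$$

*The $w$-component $w(h)$ of $p$ is the unique zero of $\Psi$ in this ball and lies in its interior. The $\mathcal V$-space at $p$ is*

$$\mathcal V(h)=\{(v,Jv,0):v\in H\},\qquad Jv=\sum_lv_lh_l'(w(h)),\qquad\|J\|\le1. \tag{4.3}$$

*Proof.* To locate $p$ we use only the weaker Hessian bound $\|h_l''\|\le1/50$. On the ball it gives $\|h_l'\|\le1.04\sigma$ and $|h_l|\le4\sigma^2$, whence the first two estimates in (4.2). In particular, the $s_l$ are at least $1/(2N)$, and they sum to one. Also,

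$$\Psi'-I=\sum_ls_lh_l''+\sum_l\Gamma_l\Gamma_l^\top$$

has norm at most $1/50+\sum_l\|h_l'\|^2\le1/50+4N\sigma^2\le1/40$. Since $\|\Psi(0)\|\le\sigma$, the map $w\mapsto w-\Psi(w)$ is a contraction of the ball into its interior. Let $w$ be its fixed point, and set $v_l=\bar h(w)-h_l(w)$.

At $(v,w,0)$, the convex functions

$$f_l(y)+\tfrac12\|y\|^2=\Big(1+\frac\lambda2\Big)\Big(v_l+h_l(w)+\tfrac12\|y\|^2\Big)$$

have equal values, and their gradients weighted by $s_l(w)$ sum to zero. This point is therefore $p$, and (2.3) holds. We have $Gv=(1+\lambda/2)(v,Jv,0)$ for all $v\in H$, with $\|J\|\le2\sigma\sqrt N\le1$. This gives (2.2) and (4.3). Furthermore,
$$\|g_l\|\le\tfrac32(1+2\sigma)+\tfrac12(2\sigma+8\sqrt N\sigma^2)\le2,\qquad\|f_l''-\tfrac\lambda2I\|\le\lambda/100.$$

It remains to treat the minimizer of $f^h$. Let $\lambda'=\lambda/(2+\lambda)\in[\lambda/3,1]$ and $\tilde h_l=\lambda'h_l(\cdot/\lambda')$. Then $f^h(y/\lambda')$ is a positive multiple of $\max_l(v_l+\tilde h_l(w))+\frac12\|y\|^2$. The tuple $\tilde h$ obeys the bounds at zero, and $\|\tilde h_l''\|\le1/50$. By the argument above, all structure functions are active at the minimizer, with positive multipliers. By (4.1), their gradients are affinely independent everywhere. ■

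### 4.2 Hiding one structure function

Let $\omega=(a,A)$ be a centered Gaussian vector in $\mathbb R^q\times\mathbb S^q$ whose coordinates in an orthonormal basis are independent with variance $(2q)^{-2}$. Let

$$D=\{(a,A):\|a\|\le1,\ \|A\|_F\le1\}.$$

Both $\mathbb E\|a\|^2$ and $\mathbb E\|A\|_F^2$ are at most $1/4$, so $\mathbb P(\omega\in D)\ge1/2$.

**Lemma 4.2. (Estimation from few matrix-vector products)** *Let $\theta_0>0$ and $0\le\theta\le1/40$. Let $z,g:D\to\mathbb R^q$ be $C^1$ maps such that, at every point of $D$, for both $F=z$ and $F=g$, and for all $\xi\in\mathbb R^q$ and $S\in\mathbb S^q$,*

$$\|\partial_aF[\xi]+\theta_0\xi\|\le\tfrac14\theta_0\|\xi\|,\qquad\|\partial_AF[S]+\theta Sz\|\le\tfrac14\theta\|Sz\|. \tag{4.4}$$

*A deterministic procedure adaptively chooses at most $j\le q-1$ vectors $y_i$, receives $(a,Ay_i)$ for each, and outputs $\zeta$. If $\theta>0$, or if $j=0$ and $\theta^0$ is read as $1$, then for all $\delta>0$,*

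$$\mathbb P\big(\omega\in D,\ \|\zeta-g(\omega)\|\le\delta\big)\le\Big(\frac{\delta\,(20q)^{j+1}}{\theta_0\theta^j}\Big)^{1/2}.$$

*Proof.* We start with a scalar estimate. Let $X$ be a centered Gaussian of variance $(2q)^{-2}$, and let $\varphi$ be $C^1$ on an interval $I$, with $|\varphi'|\ge b/3>0$. The set where $|\varphi|\le\tau b$ has length at most $6\tau$, hence probability at most $5q\tau$. Therefore

$$\mathbb E\Big[\mathbf 1_{X\in I}\Big(\frac b{|\varphi(X)|}\Big)^{1/2}\Big]\le\int_0^\infty\min\{1,5q/t^2\}\,dt=\sqrt{20q}. \tag{4.5}$$

By Markov's inequality, it suffices to prove

$$\mathbb E\Big[\mathbf 1_{\omega\in D}\Big(\frac{\theta_0\theta^j}{\|\zeta-g(\omega)\|}\Big)^{1/2}\Big]\le(20q)^{(j+1)/2}. \tag{4.6}$$

Each use of (4.5) below varies one Gaussian coordinate and conditions on the others. The allowed values form an interval because $D$ is convex.

If $j=0$, then $\zeta$ is constant. Vary $a$ along a unit vector $\xi$, and apply (4.5) to $\langle\xi,g-\zeta\rangle$ with $b=\theta_0$. This gives (4.6).

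Let $j\ge1$. By orthogonalizing and adding queries, we may assume that there are exactly $j$ queries and that they are orthonormal. For $1\le i\le j$, let $P_i$ project onto $\{y_1,\dots,y_i\}^\perp$, and put $A_i=A-P_iAP_i$. The first $i$ answers generate a $\sigma$-field $\mathcal F_i$ and determine $(a,A_i)$. Given $\mathcal F_i$, the matrix $P_iAP_i$ is a centered isotropic Gaussian, with the original variance, in

$$\mathbb S_i=\{S\in\mathbb S^q:S=P_iSP_i\}.$$

This follows by induction, since the next answer reveals exactly the component of that matrix orthogonal to $\mathbb S_{i+1}$.

The events $\Omega_i=\{(a,A_i)\in D\}$ decrease with $i$ and contain $\{\omega\in D\}$. On $\Omega_i$ define

$$z_i=z(a,A_i),\qquad d_i=\|P_iz_i\|.$$

We claim that, on $\Omega_i$,

$$S\in\mathbb S_i,\ (a,A_i+S)\in D\quad\Longrightarrow\quad\|z(a,A_i+S)-z_i\|\le d_i/20. \tag{4.7}$$

Indeed, $\|S\|_F\le1$ because $S$ is orthogonal to $A_i$, and so $\|Sz\|\le\|P_iz\|$. Let $Z$ be the maximum of $\|z-z_i\|$ on the segment from $A_i$ to $A_i+S$. Then (4.4) gives $Z\le\frac54\theta(d_i+Z)$, which implies (4.7).

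*First query.* The vector $y_1$ is fixed in advance. Choose a unit vector $\xi\perp y_1$. Since $d_1\ge|\langle\xi,z_1\rangle|$, varying $a$ along $\xi$ gives

$$\mathbb E\big[\mathbf 1_{\Omega_1}(\theta_0/d_1)^{1/2}\big]\le\sqrt{20q}. \tag{4.8}$$

*Subsequent queries.* For $1\le i<j$, we show that on $\Omega_i\cap\{d_i>0\}$,

$$\mathbb E\big[\mathbf 1_{\Omega_{i+1}}(\theta d_i/d_{i+1})^{1/2}\mid\mathcal F_i\big]\le\sqrt{20q}. \tag{4.9}$$

If $\|P_{i+1}z_i\|\ge d_i/10$, then (4.7) gives $d_{i+1}\ge d_i/20\ge\theta d_i$ on $\Omega_{i+1}$, which suffices.

Otherwise, $y=y_{i+1}$ satisfies $|\langle y,z_i\rangle|\ge0.99d_i$. Since $i+1<q$, we can choose a unit vector $\xi$ in the range of $P_{i+1}$. The matrix $S=(\xi y^\top+y\xi^\top)/\sqrt2$ is a unit vector of $\mathbb S_i$ orthogonal to $\mathbb S_{i+1}$. At all points covered by (4.7), we have $|\langle y,z\rangle|\ge0.94d_i$ and $|\langle\xi,z\rangle|\le0.15d_i$. There, (4.4) gives

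$$|\langle\xi,\partial_Az[S]\rangle|\ge\frac\theta{\sqrt2}\Big(\tfrac34|\langle y,z\rangle|-\tfrac14|\langle\xi,z\rangle|\Big)\ge\frac{\theta d_i}3.$$

Vary the coordinate of $A_{i+1}-A_i$ along $S$. Since $d_{i+1}\ge|\langle\xi,z_{i+1}\rangle|$, (4.5) proves (4.9). Inductively, $d_i>0$ almost surely on $\Omega_i$.

*Output.* On $\Omega_j$, put $\xi=P_jz_j/d_j$ and $S=\xi\xi^\top\in\mathbb S_j$. At all points covered by (4.7), we have $|\langle\xi,\partial_Ag[S]\rangle|\ge\frac34\cdot0.95\,\theta d_j$. Since $\zeta$ is $\mathcal F_j$-measurable, (4.5) gives

$$\mathbb E\big[\mathbf 1_{\omega\in D}(\theta d_j/\|\zeta-g(\omega)\|)^{1/2}\mid\mathcal F_j\big]\le\sqrt{20q}. \tag{4.10}$$

The product of the $j+1$ ratios in (4.8)–(4.10) is the ratio in (4.6). Successive conditioning completes the proof. ■

We now perturb all the structure functions. Fix a $C^\infty$ function $\chi$ on $\mathbb R^q$ that equals one for $\|w\|\le1/2$ and zero for $\|w\|\ge1$. Let $(a_l,A_l)$, $0\le l\le m$, be independent copies of $\omega$ conditioned on $D$. Define

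$$\pi_l(w)=\chi\Big(\frac{w-c}r\Big)\Big(\kappa\langle a_l,w-c\rangle+\frac\beta2\langle A_l(w-c),w-c\rangle\Big). \tag{4.11}$$

We allow $r=\infty$, in which case the first factor is one. Set $M=150qN^3$.

**Proposition 4.3. (One random perturbation)** *Let $h$ be admissible, $c=w(h)$, $0<\kappa<r/4$ and $0\le\beta\le1/150$. Suppose that $h+\pi$ is admissible for all values of the $(a_l,A_l)$ in $D$. Then*

$$\|w(h+\pi)-c\|\le2\kappa. \tag{4.12}$$

*Let a deterministic method, which may depend on $h$, make $k<Nq$ calls to $f^{h+\pi}$ and output $\hat w$ and $\hat{\mathcal V}$. Let $j=\lfloor k/N\rfloor$, and assume that $\beta>0$ or $j=0$. Then each of the events*
$$\|\hat w-w(h+\pi)\|\le\delta,\qquad\operatorname{gap}(\hat{\mathcal V},\mathcal V(h+\pi))\le\delta$$
*has probability at most*

$$4\Big(\frac{\delta M^{j+1}}{\kappa\beta^j}\Big)^{1/2}. \tag{4.13}$$

*Proof.* In this proof $\Psi$, $s_l$, $\Gamma_l$ and $J$ refer to $h+\pi$. Since $\pi_l(c)=0$ and $c=w(h)$, we have $\Psi(c)=\kappa\sum_ls_l(c)a_l$. So (4.12) follows from (4.2). In particular, the cutoff factor equals one near $w=w(h+\pi)$.

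*Dependence on one pair.* Fix $l$ and all pairs other than $(a_l,A_l)$. As functions of that pair, consider

$$z=w-c,\qquad g=-\Gamma_l(w)/m.$$

They are $C^1$ by the implicit function theorem. We verify (4.4) with $\theta_0=\kappa/N$ and $\theta=\beta/N$.

Let a dot denote differentiation in a direction $(\xi,0)$ or $(0,S)$. At fixed $w$, the gradient of $\pi_l$ changes at the rate $b=\kappa\xi$ or $b=\beta Sz$, respectively. In both cases $|\dot\pi_l|\le\|z\|\|b\|\le4\sigma\|b\|$. Still at fixed $w$, we have $\dot\Psi=s_lb+\dot\pi_l\Gamma_l$, and (4.2) gives

$$\|\dot\Psi-b/N\|\le24\sigma^2\|b\|\le0.03\|b\|/N.$$

Since $\dot z=-(\Psi')^{-1}\dot\Psi$ and $\|(\Psi')^{-1}-I\|\le1/39$, it follows that $\|\dot z+b/N\|\le0.06\|b\|/N$. The total derivative of $\Gamma_l(w)$ is $(m/N)b+\Gamma_l'(w)\dot z$, and $\|\Gamma_l'\|\le1/25$. Hence $\|\dot g+b/N\|\le0.05\|b\|/N$. Thus Lemma 4.2 applies to estimates of $g$, and also to estimates of $z$ itself.

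*From a subspace to a vector.* Let $\zeta$ be the least-norm minimizer of $\operatorname{dist}((v^l,\zeta,0),\hat{\mathcal V})$ over $\|\zeta\|\le1$. Suppose that the gap is at most $\delta$. The vector $(v^l,\Gamma_l(w),0)$ belongs to $\mathcal V(h+\pi)$, and $\|\Gamma_l(w)\|\le1$. So $(v^l,\zeta,0)$ is within $\sqrt2\delta$ of $\hat{\mathcal V}$, and within $2\sqrt2\delta$ of $\mathcal V(h+\pi)$. As $\|J\|\le1$, this implies $\|\zeta-\Gamma_l(w)\|\le4\delta$. Either event in the statement therefore yields an estimate of $z$ or of $g$ with error at most $4\delta$.

*Removing the information carried by the indices.* Fix also a set $I\subset\{0,\dots,k-1\}$ with $|I|\le j$. Simulate the method as follows. At calls in $I$, return the data of the $l$-th structure function. At all other calls, return the data of the largest remaining structure function, with ties resolved by smallest index.

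The data of the $l$-th function at a query with $w$-component $\tilde w$ can be computed from $a_l$ and $A_l(\tilde w-c)$. So the simulation is a procedure of the kind considered in Lemma 4.2. Conditioning on $D$ costs a factor of at most two. Hence the simulation achieves error $4\delta$ with probability at most

$$2\Big(\frac{4\delta(20qN)^{j+1}}{\kappa\beta^j}\Big)^{1/2}.$$

This bound is uniform in the other pairs, so it also holds after averaging over them.

In every true run, some index $l$ is returned at most $j$ times. If $I$ is the set of those calls, the true run coincides with the simulation for $(l,I)$. The number of pairs $(l,I)$ is

$$N\sum_{i\le j}\binom ki\le N^{j+1}(1+1/N)^k\le(eN)^{j+1}.$$

A union bound, together with $20e^2<150$, proves (4.13). ■

### 4.3 Nested perturbations

One perturbation resists fewer than $K=Nq$ calls. To go further, we hide a new one in a small ball around the current solution.

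Start with $h^0=0$. At stage $t\ge0$, set $c_t=w(h^t)$ and $h^{t+1}=h^t+\pi^t$. Here $\pi^t$ is given by (4.11), with fresh random pairs and parameters $(c_t,r_t,\kappa_t,\beta_t)$. We take $r_0=\infty$, $\kappa_0=\sigma/2$, and

$$r_{t+1}=\Big(\frac{\eta_t}{4K}\Big)^2\frac{\kappa_t\beta_t^{\,q-1}}{M^q}\quad(t\ge0),\qquad\kappa_t=b_tr_t\quad(t\ge1), \tag{4.14}$$

where $0<\eta_t\le1$. By scaling, there is $C_0\ge1$, depending only on $q$, such that

$$\|(\pi_l^t)^{(i)}\|\le C_0b_tr_t^{2-i}\qquad(0\le i\le3,\ t\ge1,\ \beta_t\le b_t). \tag{4.15}$$

We use two choices of parameters. The second is needed only in Section 5.

- **(A)** There are finitely many stages, with $q=1$, $\beta_t=0$ and $b_t=\lambda/(150C_0)$.
- **(B)** There are infinitely many stages, with $q=u$, $\beta_0=\lambda/300$, and $\beta_t=b_t=\lambda2^{-t}r_t^\alpha/(300C_0)$ for $t\ge1$. Here $0<\alpha\le1$.

Let $B_t$ be the closed ball with center $c_t$ and radius $r_t$. We check by induction that every $h^t$ is admissible and that, for $t\ge1$, the ball $B_{t+1}$ lies within distance $r_t/50$ of $c_t$.

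In both cases $r_{t+1}\le\kappa_t$, so $r_1\le\sigma/2$ and $r_{t+1}\le r_t/150$. By (4.15), the stages $t\ge1$ together contribute at most $\sigma^2$ to the values and $\sigma/2$ to the gradients. In case (A), their Hessians are supported on the disjoint annuli $r_t/2\le\|w-c_t\|\le r_t$, and each is bounded by $\lambda/150$. In case (B), the Hessian bounds of all stages sum to at most $\lambda/150$. Thus $h^{t+1}$ is admissible. The inclusion of $B_{t+1}$ then follows from (4.12), since $2\kappa_t+r_{t+1}\le3b_tr_t$.

Let $h^*$ be the last tuple in case (A), and the $C^2$ limit in case (B). It is admissible and agrees with $h^t$ outside $B_t$. Also, $w(h^*)$ belongs to every $B_t$; in case (B), pass to the limit in $\Psi=0$. The gradients of $h_l^*$ and $h_l^{t+1}$ agree on the boundary of $B_{t+1}$ and are $1/150$-Lipschitz. So their values at $w(h^*)$ and $c_{t+1}$, respectively, differ by at most $r_{t+1}$. By (4.3) and (2.4),

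$$\|w(h^*)-c_{t+1}\|\le r_{t+1},\qquad\operatorname{gap}(\mathcal V(h^*),\mathcal V(h^{t+1}))\le\sqrt N\,r_{t+1}. \tag{4.16}$$

Run a method on $f^{h^*}$. Let $T_t$ be the index of its first query with $w$-component in $B_t$, or $\infty$ if there is none. Then $0=T_0\le T_1\le\cdots$. Call stage $t$ *short* if $T_t<\infty$ and $T_{t+1}<T_t+K$.

**Lemma 4.4. (Time spent in a stage)** *In both cases, for every stage $t$ and every $k\ge0$,*

$$\mathbb P(\text{stage }t\text{ is short})\le\eta_t, \tag{4.17}$$

$$\mathbb P(k<T_t+N,\ \text{stage }t\text{ is not short},\ \operatorname{err}_k\le r_{t+1})\le2\eta_t. \tag{4.18}$$

*Proof.* Condition on the seed and on the stages before $t$. Until it queries $B_t$, the method receives the answers for $f^{h^t}$. Hence $T_t$ and all answers before call $T_t$ are now fixed. Likewise, until it queries $B_{t+1}$, it receives the answers for $f^{h^{t+1}}$.

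If the stage is short, then in the run on $f^{h^{t+1}}$ some query $T_t+i$, with $0\le i<K$, has $w$-component within $r_{t+1}$ of $c_{t+1}$. For each $i$, that query is the output of a method making $i$ calls beyond the fixed answers. By (4.13) and (4.14), each of these $K$ events has probability at most $\eta_t/K$. This proves (4.17).

On the event in (4.18), the first $k$ queries avoid $B_{t+1}$. The reports are therefore those of the run on $f^{h^{t+1}}$, and they use fewer than $N$ calls beyond the fixed answers. By (4.16), they estimate $w(h^{t+1})$ or $\mathcal V(h^{t+1})$ within $2Nr_{t+1}$. Proposition 4.3 with $j=0$ bounds the probability by

$$8\Big(\frac{2Nr_{t+1}M}{\kappa_t}\Big)^{1/2}\le\frac{2\sqrt{2N}}K\,\eta_t\le2\eta_t.\qquad■$$

**Theorem 4.5. (Lower bound for identification)** *There is an absolute constant $C$ with the following property. Let $m,u\ge1$, $0<\lambda\le1$, $k\ge0$ and $j=\lfloor k/N\rfloor$. Consider any randomized method.*

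*(a) There is $f\in\mathcal C(\lambda)$, with $C^\infty$ structure functions, on which with probability at least $1/2$,*

$$\operatorname{err}_k\ge\lambda^j(N\Lambda)^{-C(j+1)},\qquad\text{where }\Lambda=\min\{j+1,\ \ln(e/\lambda)\}.$$

*(b) If $k<Nu$, there is $f\in\mathcal C(\lambda)$, with quadratic structure functions, on which with probability at least $1/2$,*

$$\operatorname{err}_k\ge\lambda^jn^{-C(j+1)}.$$

*In both cases the Hessians are positive definite, and $f$ is strongly transversal and nondegenerate at its minimizer.*

*Proof.* By Fubini's theorem, it suffices to prove each bound for a random admissible tuple. The last assertion then follows from Lemma 4.1.

For (b), fix the seed and apply Proposition 4.3 with $q=u$, $h=0$, $r=\infty$, $\kappa=\sigma$ and $\beta=\lambda/150$. For

$$\delta=\frac{(\lambda/150)^j}{5120\,N\,(150uN^3)^{j+1}},$$

each of its two events has probability at most $1/4$. Since $u,N\le n$ and $n\ge2$, this proves (b).

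For (a), put $j_1=\lfloor j/\ln(e/\lambda)\rfloor$ and $\bar t=j+j_1$. Use construction (A) with stages $0,\dots,\bar t$ and $\eta_t=\eta=1/(10\Lambda)$. By (4.17) and Markov's inequality, the probability that more than $j_1$ of the stages before $\bar t$ are short is at most

$$\frac{\eta\,\bar t}{j_1+1}\le\eta\Big(1+\frac j{j_1+1}\Big)\le2\Lambda\eta.$$

Outside this event, $T_{\bar t}\ge Nj$, and so $k<T_{\bar t}+N$. Lemma 4.4 at stage $\bar t$ now gives

$$\mathbb P(\operatorname{err}_k\le r_{\bar t+1})\le2\Lambda\eta+3\eta\le\tfrac12.$$

By (4.14),

$$r_{\bar t+1}=\frac\sigma2\Big(\frac{\eta^2}{16N^2M}\Big)^{\bar t+1}\Big(\frac\lambda{150C_0}\Big)^{\bar t}.$$

Here $M=150N^3$, the constant $C_0$ is absolute, $\bar t\le2j$, and $\lambda^{j_1}\ge e^{-j}$. Since $N\Lambda\ge2$, the bound in (a) follows. ■

For fixed $n$ and $k$, the coefficients of $\lambda^j$ in Theorem 4.5 stay bounded away from zero as $\lambda\to0$. This lets us count calls exactly.

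**Corollary 4.6. (Exact optimality of the bundle technique)** *Fix $m,u\ge1$ and a noninteger $\tau>0$, and let $\lambda$ be sufficiently small. The least $k$ for which some method achieves $\operatorname{gap}(\mathcal V^k,\mathcal V)\le\lambda^\tau$ with probability greater than $1/2$ on every $f\in\mathcal C(\lambda)$ is*

$$k=(1+\dim\mathcal V)\,\lceil\tau\rceil.$$

*The bundle procedure attains this number. If $\tau<\dim\mathcal U$, the same holds on the subclass with quadratic structure functions.*

*Proof.* Since $\lceil\tau\rceil>\tau$, (3.5) shows that $N\lceil\tau\rceil$ calls suffice for small $\lambda$. For each of the finitely many smaller $k$, we have $\lfloor k/N\rfloor<\tau$, and Theorem 4.5 applies. ■

For moderate $\lambda$ the match is weaker. For any fixed $\lambda\le1$, (3.4) and Theorem 4.5(a) show that, as the tolerance tends to zero, the number of bundle calls is optimal within a factor $O(\ln N)$.

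## 5 Superlinear convergence with Hölder continuous Hessians

By Theorem 4.5(a), no superlinear bound holds uniformly on $\mathcal C(\lambda)$. To obtain one, we must control the variation of the Hessians. For $0<\alpha\le1$, let $\mathcal C_\alpha$ consist of those $f\in\mathcal C(1)$ for which

$$\|f_l''(y)-f_l''(y')\|\le\|y-y'\|^\alpha\qquad\text{for all }l,y,y'.$$

The next procedure keeps one point in each region of smoothness, as in [8, 6]. It reuses a difference approximation of the second derivatives for several steps, as in [13, 2]. Differences are needed only along $\mathcal U$.

**Proposition 5.1. (An acceleration cycle)** *There are $C_1\ge1$ and $\bar\delta>0$, depending only on $n$ and $\alpha$, with the following property. Let $f\in\mathcal C_\alpha$. Suppose we are given $0<\delta\le\bar\delta$, a point $z$ with $\|z-p\|\le\delta$, and $\hat G$ with $\|\hat G-G\|\le1/4$. For every integer $R\ge1$, a deterministic procedure using $N(u+R)$ calls finds $z^+$ and $\mathcal V^+$ with*

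$$\|z^+-p\|\le\delta(C_1\delta^\alpha)^R,\qquad\operatorname{gap}(\mathcal V^+,\mathcal V)\le C_1\delta(C_1\delta^\alpha)^{R-1}.$$

*Proof.* Implicit constants depend only on $n$ and $\alpha$.

*Selecting a structure function.* Let $d_l$ be the least-norm solution of $\hat G^\top d_l=v^l$. Then $\|d_l\|\le4/3$, and $\langle g_l-g_{l'},d_l\rangle\ge1-\sqrt2/3\ge1/2$ for $l'\ne l$. Suppose that $\|z'-p\|\le\delta'\le1/250$ and $\|\xi\|\le1$. The point $y=z'+20\delta'd_l+\delta'\xi$ satisfies $\|y-p\|\le29\delta'$, and

$$f_l(y)-f_{l'}(y)\ge10\delta'-8\delta'-\tfrac12(29\delta')^2>0.$$

So the black box returns index $l$ at $y$.

A *round* at $(z',\delta')$, where $\|z'-p\|\le\delta'\le\delta$, queries the $N$ points $y_l=z'+20\delta'd_l$. It obtains $f_l(y_l)$ and $\gamma_l=f_l'(y_l)=g_l+O(\delta')$. By (2.4), the span $\mathcal V'$ of the $\gamma_l-\gamma_0$ has gap $O(\delta')$ from $\mathcal V$. Let $P'$ project onto $(\mathcal V')^\perp$.

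*Second-order information.* The first round is at $(z,\delta)$. In this round only, choose an orthonormal basis $\xi_1,\dots,\xi_u$ of $(\mathcal V')^\perp$, and make $Nu$ further calls at the points $y_l+\delta\xi_i$. By symmetry of the Hessians,

$$Q_l:=\frac1\delta\sum_i\xi_i\big(f_l'(y_l+\delta\xi_i)-\gamma_l\big)^\top=P_{\mathcal U}f_l''(p)+O(\delta^\alpha).$$

Also let $\tilde s$ minimize $\|z+\sum_l\tilde s_l\gamma_l\|$ subject to $\sum_l\tilde s_l=1$. The value at $s$ is $O(\delta)$, so (2.2) gives $\tilde s=s+O(\delta)$. We keep $Q_l$ and $\tilde s$ for all rounds.

*The step.* End each round by solving the following $n$ linear equations for $y$:

$$f_l(y_l)+\langle\gamma_l,y-y_l\rangle\ \text{ is independent of }l,\qquad P'\Big(y+\gamma_0+\sum_l\tilde s_lQ_l(y-y_l)\Big)=0. \tag{5.1}$$

We read the first group as the vanishing of a projection onto $H$. The linear part of (5.1) is then within $O(\delta^\alpha)$ of

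$$\mathcal L d=\Big(G^\top d,\ P_{\mathcal U}\big(I+\textstyle\sum_ls_lf_l''(p)\big)d\Big).$$

By (2.2), the norm of the first component bounds $\|P_{\mathcal V}d\|$. Pairing the second component with $P_{\mathcal U}d$ shows that its norm is at least $\|P_{\mathcal U}d\|-\|P_{\mathcal V}d\|$. Hence $\|d\|\le3\|\mathcal Ld\|$. For small $\bar\delta$, system (5.1) is therefore uniquely solvable, with a uniformly bounded inverse.

At $y=p$, the first group has residual $O(\delta'^2)$, by (2.1). For the second, use (2.3), the equalities $P'\gamma_l=P'\gamma_0$, and

$$g_l=\gamma_l+f_l''(p)(p-y_l)+O(\delta'^{1+\alpha}),\qquad\tilde s_lP'Q_l=s_lP'f_l''(p)+O(\delta^\alpha).$$

They show that the residual is $O(\delta^\alpha\delta')$. So the solution is within $C_1\delta^\alpha\delta'$ of $p$, for a suitable $C_1$.

Choose $\bar\delta$ so that also $C_1\bar\delta^\alpha\le1$. Start each new round from the solution of (5.1), with radius $C_1\delta^\alpha\delta'$. After $R$ rounds, return the last solution and the last $\mathcal V'$. ■

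This proposition shows that the range $k<Nu$ in Theorem 4.5(b) is asymptotically sharp. Quadratic instances of $\mathcal C(\lambda)$ belong to $\mathcal C_1$. Take $R=\lceil\sqrt u\rceil+2$. For small $\lambda$, $NR$ bundle calls supply the input of Proposition 5.1 with $\delta=O(\lambda^R)$. One cycle then gives errors $O(\lambda^{R^2})$ after $N(u+2R)$ calls in total, and $R^2>u+2R$. The exponent $\lfloor k/N\rfloor$ can thus be exceeded at $k=Nu\,(1+O(u^{-1/2}))$.

We say that a method has *order* $\rho>1$ on $\mathcal C_\alpha$ if, for every $f\in\mathcal C_\alpha$, almost surely there is $c>0$ such that

$$\|p^k-p\|+\operatorname{gap}(\mathcal V^k,\mathcal V)\le\exp(-c\rho^k)\qquad\text{for all large }k.$$

Let $\rho^*$ be the supremum of the orders of all randomized methods.

**Theorem 5.2. (Best order per call)** *For $m,u\ge1$ and $0<\alpha\le1$,*

$$\max_{R=1,2,\dots}(1+\alpha R)^{1/(N(u+R))}\ \le\ \rho^*\ \le\ \bar\rho:=(1+\alpha u)^{1/(Nu)}. \tag{5.2}$$

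*The upper bound also holds if only $p$, or only $\mathcal V$, is to be approximated. In particular, $\sqrt{\bar\rho}\le\rho^*\le\bar\rho$. For fixed $\alpha$, uniformly in $m$,*

$$\rho^*=1+(1+o(1))\,\frac{\ln\dim\mathcal U}{(1+\dim\mathcal V)\dim\mathcal U}\qquad\text{as }\dim\mathcal U\to\infty.$$

*Proof.* Let $C_2=C_1^{1/\alpha}$. By (3.7) and Proposition 3.1, a number of bundle calls depending only on $n$ and $\alpha$ supplies the input of Proposition 5.1 with $C_2\delta\le1/e$. Now repeat its cycle. Each cycle costs $N(u+R)$ calls and replaces $C_2\delta$ by $(C_2\delta)^{1+\alpha R}$. Both of its errors are at most $C_1$ times its input radius. Reporting the results of the last completed cycle proves the left inequality in (5.2).

For the right inequality, use construction (B) with $\lambda=1$ and $\eta_t=2^{-t}$. By (4.15), for $t\ge1$ the Hessian of $\pi_l^t$ has $\alpha$-Hölder constant at most $2C_0b_tr_t^{-\alpha}=2^{-t}/150$. The Hessian of $\pi_l^0$ is constant. Hence $f^{h^*}\in\mathcal C_\alpha$. By (4.14), for $t\ge1$,

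$$\ln(1/r_{t+1})=(1+\alpha u)\ln(1/r_t)+O(t),$$

so $\ln(1/r_t)\le C_3(1+\alpha u)^t$, with $C_3$ depending only on $n$ and $\alpha$.

Fix a method. By (4.17), the number $X$ of short stages is almost surely finite, and $T_t\ge K(t-X)$ for all $t$. For an integer $d\ge0$, put $t(k,d)=\lceil k/K\rceil+d$. For each $d$, the probabilities in (4.18) at $t=t(k,d)$ are summable over $k$. By the Borel–Cantelli lemma, almost surely, for every $d$ only finitely many of these events occur.

Take $d=X$. Then $k\le T_{t(k,X)}$, and stage $t(k,X)$ is not short when $k$ is large. Consequently, almost surely, for all large $k$,

$$\operatorname{err}_k>r_{t(k,X)+1}\ge\exp\big(-C_3(1+\alpha u)^{X+2}\,\bar\rho^{\,k}\big).$$

By Fubini's theorem, there is a single $f\in\mathcal C_\alpha$ on which such a bound holds for almost every seed. The method therefore has no order greater than $\bar\rho$.

The last two assertions follow from (5.2) with $R=u$ and with $R=\lceil u/\ln u\rceil$, respectively. ■

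We close with two consequences for minimization. First, by Theorem 4.5(b), finding the exact minimizer of a maximum of quadratics requires at least $(1+\dim\mathcal V)\dim\mathcal U$ calls in the worst case, even when all Hessians lie between $I$ and $2I$. This number can be as large as $\lfloor(n+1)^2/4\rfloor$, whereas $n+1$ calls determine a single quadratic. Second, for the largest dimensions tested in [5], namely $n=100$ and $\dim\mathcal V=25$, Theorem 5.2 limits the order per call of every black-box $\mathcal{VU}$-algorithm on $\mathcal C_1$ to $76^{1/1950}<1.0023$.
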